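# Incremental Individually Fair Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang recently studied how to choose $k$ diverse points from an $n$-point metric space so that every point has a representative about as close as its $\frac nk$-th nearest neighbor. Without this fairness requirement, the classical greedy algorithms need not know $k$: they produce one ranking whose prefixes are all nearly optimal. We ask whether such rankings survive individual fairness. We first prove that every finite metric space has a ranking in which every prefix is 9-fair, and that no factor below 3 is possible. If the prefixes must also be diverse, fairness has to arrive late. Say that a ranking has *lag* $\theta$ if the fairness owed at size $j$ is delivered by size $\lceil\theta j\rceil$. We determine exactly which lags permit constant factors for both fairness and diversity: $\theta>1$ for max-sum diversification, $\theta\ge2$ for max-min diversification, and none for sum-min diversification. The algorithms are deterministic and run in polynomial time, and the lower bounds are unconditional.

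## 1 Introduction

Selections that affect people are often made in stages. Facilities open one after another, and a list of results is read to an unknown depth. In such settings, a fairness guarantee for the final selection says little about the stages before it.

This paper considers staged selection for the problem of Li and Wang [13]. Given a set $P$ of $n$ points, they seek $k$ points that maximize max-min, max-sum, or sum-min diversity. The constraint is the individual fairness of Jung et al. [11]: each point $x$ needs a selected point within $\alpha$ times its *fair radius* $r_k(x)$, the radius of the smallest ball around $x$ holding $n/k$ points. For each fixed $k$, they obtain constant-factor bicriteria approximations for all three objectives (with $k<n/3$ for sum-min).

Their motivating example is a franchise placing outlets in a city. A franchise grows, however, and would rather not move the outlets it already has. Without fairness this is no obstacle, since greedy selection is 2-approximate at every size for both max-min [10, 19] and max-sum [4]. With fairness, the constraints themselves depend on $k$. Adding a single outlet can shrink almost every fair radius by an arbitrary factor. We therefore ask:

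> *Is there one opening order that is individually fair and diverse at every stage? If not, how long must individuals wait?*

We measure the wait by the *lag* $\theta$: the first $\lceil\theta j\rceil$ points must be fair with respect to the radii $r_j$. Diversity is given no lag. The first $k$ points must compete with the best $\alpha$-fair set of size $k$, chosen separately for each $k$. We write $(\beta,\gamma)$ for a loss of $\beta$ in diversity and $\gamma$ in fairness.

**Our Contributions.** We prove the following for every $\alpha\ge1$.

- **Fairness Alone:** No lag is needed. There is always a ranking whose prefixes are all 9-fair. No factor below 3 can be guaranteed, although 2 suffices for a single $k$.
- **Max-Min Diversification:** The optimal lag is exactly 2. We give a $(20,40)$-bicriteria ranking that serves the radii $r_j$ by position $2j-1$. Requiring this by position $2j-4$, even for one value of $j$, rules out all finite factors.
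- **Max-Sum Diversification:** Every lag $\theta>1$ suffices, and lag 1 does not. The best diversity factor is $\frac1{\theta-1}$ up to an additive 3. The upper bound is attained with 9-fairness, even against the unconstrained optimum.
- **Sum-Min Diversification:** No constant lag permits any constant pair $(\beta,\gamma)$.

Thus three objectives that behave alike for a fixed $k$ separate once $k$ grows. We know of no earlier ranking guarantees for this notion of fairness. Standard doubling, which concatenates 2-fair selections of sizes $1,2,4,\dots$, gives lag 4 and no control of diversity. The paper is theoretical and reports no experiments.

## 2 Related Work

**Diversity Maximization.** Farthest-first traversal [10, 19] and greedy augmentation [4] give the unconstrained rankings mentioned above. Our max-sum analysis uses an inequality from the greedy analyses of Birnbaum and Goldman [4] and Borodin et al. [5]. Bhaskara et al. [3] gave a constant-factor algorithm for sum-min at a fixed size. Recent work on group-fair max-min diversification uses local search [1, 15] and LP rounding [17], and also fixes the size in advance.

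**Individual Fairness in Clustering.** Jung et al. [11] showed that a 2-fair $k$-selection always exists, using a construction equivalent to the density nets of Chan et al. [6]. Later papers combine this constraint with clustering costs [16, 21], facility location [9], and diversity [13]. The last of these is the work closest to ours. From this literature we borrow the observation that at most $k$ balls of $n/k$ points can be disjoint.

**Incremental Selection and Proportional Rankings.** Mettu and Plaxton [18] constructed one ordering that approximates $k$-median for all $k$. Our first algorithm borrows their idea of locating a center at the end of a chain of shrinking balls. Doubling frameworks for incremental problems appear in [8, 14]. In social choice, rankings with representative prefixes were studied by Skowron et al. [20]. Aziz et al. [2] showed that nested committees can be proportional for solid coalitions, through a refinement rule inspired by the D'Hondt method. They also showed that nested committees cannot always satisfy Rank-JR. Axioms of this second kind are what connect committee voting to metric fairness [12], so that route does not yield fair rankings.

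## 3 Problem Definition

Let $(P,d)$ be a metric space with $n$ points. Write $B(x,r)=\{y\in P:d(x,y)\le r\}$ and $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$. For $|S|\ge2$, the objectives are:

1. **Max-Min:** $\mathsf{div}_{\rm mm}(S)=\min_{u\in S}d(u,S\setminus\{u\})$;
2. **Max-Sum:** $\mathsf{div}_{\rm ms}(S)=\sum_{u,v\in S}d(u,v)$;
3. **Sum-Min:** $\mathsf{div}_{\rm sm}(S)=\sum_{u\in S}d(u,S\setminus\{u\})$.

**Definition 1 (Fair Radius and Fair Selection [11, 13]).** For $j\in[n]$, let $r_j(x)$ be the least $r$ with $|B(x,r)|\ge n/j$. A set $S$ is *$\gamma$-fair at level $j$* if $d(x,S)\le\gamma r_j(x)$ for all $x\in P$. An *$\alpha$-fair $k$-selection* is a set of $k$ points that is $\alpha$-fair at level $k$.

The radii are non-increasing in $j$, and $r_n\equiv0$. Given $\alpha\ge1$ and an objective, $\mathrm{OPT}_k$ denotes the largest diversity of an $\alpha$-fair $k$-selection, or 0 if there is none.

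**Definition 2 (Ranking and Lag).** A *ranking* is an ordering $s_1,\dots,s_n$ of $P$. Its prefixes are $S_k=\{s_1,\dots,s_k\}$, with $S_k=P$ for $k>n$. It is *$\gamma$-fair with lag $\theta\ge1$* if $S_{\lceil\theta j\rceil}$ is $\gamma$-fair at level $j$ for every $j\in[n]$.

**Definition 3 (Bicriteria Ranking).** A *$(\beta,\gamma)$-bicriteria ranking with lag $\theta$* is $(\gamma\alpha)$-fair with lag $\theta$ and satisfies $\mathrm{OPT}_k\le\beta\cdot\mathsf{div}(S_k)$ for all $2\le k\le n$. A lag is *feasible* for an objective if there are constants $\beta,\gamma$ such that every instance has such a ranking.

**Limits of Approximation.** The following results need no complexity assumption, because the rankings in question do not exist.

**Theorem 1.** *There is an instance in which no ranking is $\gamma$-fair with lag 1 for any $\gamma<3$.*

**Theorem 2.** *Let $\alpha,\beta,\gamma\ge1$, and let $T\ge j\ge4$ be integers. Suppose that either*

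1. *the objective is max-min and $T\le2j-4$, or*
2. *the objective is max-sum and $\beta<\frac{j-2}{T-j+1}$.*

*Then there is an instance in which every ranking whose prefix $S_T$ is $\gamma$-fair at level $j$ has $\mathrm{OPT}_{j-1}>\beta\cdot\mathsf{div}(S_{j-1})$. In the first case, if $\alpha\ge2$, the instance can be taken on the real line.*

**Theorem 3.** *For all $\alpha,\beta,\gamma,\theta\ge1$, there is an instance in which every ranking that is $\gamma$-fair with lag $\theta$ has $\mathrm{OPT}_k>\beta\cdot\mathsf{div}_{\rm sm}(S_k)$ for some $k<n/3$.*

The proofs are in Appendices A.1–A.3.

## 4 Our Algorithms

We first build a ranking that is only fair, and then use it to guide the diverse rankings. A *demand* is a pair $e=(x,j)\in P\times[n]$. Its *center* is $x$, its *level* is $j$, its *radius* is $r_j(x)$, and its *ball* is $B(x,r_j(x))$.

**Algorithm 1: FairRank**

1. Scan all demands in non-decreasing order of level. Keep a demand of radius $r$ unless its ball intersects the ball of an already kept demand of radius at most $2r$.
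2. Define the *successor* of a kept demand $e$ as the first later kept demand whose ball intersects that of $e$, if there is one.
3. Follow successors from $e$ until none exists. Let $z(e)$ be the center of the last demand reached.
4. Set $Z_k=\{z(e):e\text{ is kept and has level at most }k\}$.
5. Return the points of $Z_1$, then those of $Z_2\setminus Z_1$, and so on.

**Overview of Algorithm 1.** A point selected for a large ball may become useless when smaller balls inside it make demands of their own. The algorithm therefore hands the point on to the first smaller kept ball that conflicts with the large one, and repeats. Step 1 forces the radii along this chain to halve, so the point stays near every ball that relies on it.

**Theorem 4.** *Algorithm 1 returns, in polynomial time, a ranking that is 9-fair with lag 1.*

The proof is in Appendix A.4. Below, $f_1,\dots,f_n$ denotes this ranking, $F_j=\{f_1,\dots,f_j\}$, and $f(x,j)$ is a fixed nearest point to $x$ in $F_j$. Thus $d(x,f(x,j))\le9r_j(x)$.

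We turn to max-min diversification. Alternating between fair points and farthest points does not work: a point needed later for fairness may lie arbitrarily close to an earlier point that is still too far away to replace it. Earlier choices must anticipate later demands.

Put $R_k(x)=\alpha r_k(x)$ and define
$$U_k=\min\{d(u,v)+R_k(u)+R_k(v)\;:\;u,v\in P,\ d(u,v)>R_k(u)+R_k(v)\},$$
where $\min\emptyset=\infty$. By definition, every pair $u,v$ satisfies
$$d(u,v)\le R_k(u)+R_k(v)\qquad\text{or}\qquad U_k\le d(u,v)+R_k(u)+R_k(v).\tag{1}$$

**Algorithm 2: MaxMinRank**

Maintain a set $Q$ of pending demands and a collection of numbered markers, both initially empty. Let $C$ denote the current marker positions. In round $k=1,\dots,n$:

1. Add all demands of level $k$ to $Q$.
2. While some $y\in P$ satisfies $18R_k(y)<d(y,C)<U_k/2$, move a marker nearest to $y$ onto $y$.
3. Delete from $Q$ every $(x,j)$ with $d(x,C)\le18R_j(x)$.
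4. If $Q\neq\emptyset$, take $(x,j)\in Q$ of least level and place marker $k$ at $f(x,j)$. Otherwise place it at a point farthest from $C$.
5. Repeat step 3.

Return $s_1,\dots,s_n$, where $s_k$ is the **final** position of marker $k$.

**Overview of Algorithm 2.** The value $U_k$ is an upper bound on the diversity of any $\alpha$-fair $k$-selection. If an underserved point is close to a marker on this scale, we adjust that marker. Otherwise a new marker can be placed safely, and the demand waits for its turn. Moves occur only inside the computation, so no selected point is relocated in the output.

The difficulty is that a move changes earlier prefixes retroactively. Lemma 1 bounds the initial separation, and Lemmas 2–4 show that all moves together cost only constant factors.

**Lemma 1.** *If $2\le b\le k$, then marker $b$ is placed at a positive distance, at least $\mathrm{OPT}_k/4$, from the existing markers.*

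**Lemma 2.** *Each move of a marker is shorter than $1/17$ of its previous move. Hence, after a move of length $m$, the marker travels at most $m/16$ in total.*

**Lemma 3.** *If two markers are at distance $\delta$ at some moment, their final distance is at least $13\delta/64$.*

**Lemma 4.** *If a marker is within $18R_j(x)$ of $x$ at some moment in round $j$ or later, its final position is within $40R_j(x)$ of $x$.*

The proofs are in Appendix A.5.

**Theorem 5.** *For every $\alpha\ge1$, Algorithm 2 runs in polynomial time. Its output satisfies $\mathrm{OPT}_k\le20\cdot\mathsf{div}_{\rm mm}(S_k)$ for all $2\le k\le n$, and $S_{2j-1}$ is $40\alpha$-fair at level $j$ for all $j\in[n]$.*

*Proof Sketch.* Lemmas 1 and 3 give the diversity bound. From round $j$ on, as long as a demand of level at most $j$ is pending, each round uses a different point of $F_j$. These demands are therefore gone by the end of round $2j-1$, and Lemma 4 keeps them served. □

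The full proof is in Appendix A.6. The lag of 2 depends on the exact count in Theorem 4: all demands up to level $j$ share just $j$ points.

For max-sum diversification, interleaving does work.

**Algorithm 3: MaxSumRank** (with parameter $\theta>1$)

1. Let $s_1$ be a point farthest from $f_1$.
2. For $k=2,\dots,n$: if $k=\lceil\theta j\rceil$ for an integer $j$, let $s_k$ be the first unranked point among $f_1,\dots,f_n$. Otherwise let $s_k$ be an unranked point maximizing the total distance to $S_{k-1}$.

**Theorem 6.** *Algorithm 3 returns, in polynomial time, a ranking that is 9-fair with lag $\theta$. For every $O\subseteq P$ of size $k\ge2$, fair or not,*
$$\mathsf{div}_{\rm ms}(O)\le\Big(3+\frac1{\theta-1}\Big)\,\mathsf{div}_{\rm ms}(S_k).$$

*Proof Sketch.* We track $\mathsf{div}_{\rm ms}(S_i)/(i-1)$. By the triangle inequality, no insertion decreases it. The greedy steps, which make up a $1-1/\theta$ fraction of the positions, force it to grow linearly in $i$. □

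The full proof is in Appendix A.7. Combining the upper and lower bounds answers our question.

**Theorem 7.** *For every $\alpha\ge1$, the set of feasible lags is $[2,\infty)$ for max-min, $(1,\infty)$ for max-sum, and empty for sum-min. For max-sum with lag $\theta>1$, the best diversity factor achievable with a constant fairness factor lies between $\frac1{\theta-1}$ and $3+\frac1{\theta-1}$.*

*Proof.* The positive statements follow from Theorems 5 and 6, and the sum-min statement from Theorem 3. For the rest, apply Theorem 2 with $T=\lceil\theta j\rceil$ and $j$ large. If $\theta<2$, then eventually $T\le2j-4$. Moreover, $\frac{j-2}{T-j+1}$ tends to $\frac1{\theta-1}$ when $\theta>1$, and to infinity when $\theta=1$. □

## 5 Conclusion

Individual fairness alone can be maintained at every stage of a growing selection. Adding diversity forces a wait, and we have determined the feasible waits for all three objectives of [13].

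Several constants remain open. The best fairness factor without lag lies between 3 and 9, and the pair $(20,40)$ is unlikely to be optimal. It would also be useful to know how many closures of earlier facilities can substitute for lag, especially for sum-min.

## A Missing Proofs

### A.1 Proof of Theorem 1

Take the shortest-path metric of the bipartite graph on $a_1,\dots,a_5$ and $\ell_1,\dots,\ell_5$ in which $a_i$ and $\ell_h$ are adjacent exactly when $i\ne h$. Then $d(a_i,\ell_i)=3$. Replace each $a_i$ by a cluster $A_i$ of 15 points at mutual distance $1/3$, each inheriting the other distances of $a_i$. Call the points $\ell_i$ *light*. This gadget has 80 points and diameter 3. Let $P$ consist of three gadgets, with distance 3 between points of different gadgets, so that $n=240$.

Suppose a ranking is $\gamma$-fair with lag 1, where $\gamma<3$. Cluster points have $r_{16}=1/3$ and are at distance at least 1 from everything outside their cluster. So $S_{16}$ meets all 15 clusters and contains at most one light point.

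Next, $|B(\ell_i,1)|=61\ge n/4$, so $r_4(\ell_i)=1$. Hence, for every gadget and every $i$, the set $S_4$ contains a point of that gadget outside $A_i$. Every gadget therefore contains a point of $S_4$, and a gadget with no selected light point contains at least two. Since $S_4\subseteq S_{16}$, this gives $|S_4|\ge1+2+2$, a contradiction. □

### A.2 Proof of Theorem 2

Choose $0<\varepsilon<1/(2\gamma)$ and a large $M$. The *core* consists of $j-1$ clusters of $j$ points, with distance $\varepsilon$ inside a cluster and 1 between clusters. Add $j$ *outliers*, at distance $M$ from the core and $2M$ from each other. This is a metric on $n=j^2$ points.

Let $k=j-1$. Since $n/k>j$, core points have $r_k\ge1$ and outliers have $r_k\ge M$. So a set $O$ consisting of one core point and $j-2$ outliers is a 1-fair $k$-selection.

At level $j$, core points have radius $\varepsilon$. Thus $S_T$ meets all $j-1$ clusters. It follows that $S_k\subseteq S_T$ contains at most $T-j+1$ outliers.

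**Max-Min.** If $T\le2j-4$, then $S_k$ has at most $j-3$ outliers and hence at least two core points. So $\mathsf{div}_{\rm mm}(S_k)\le1$, while $\mathsf{div}_{\rm mm}(O)=M$. Take $M>\beta$.

**Max-Sum.** A $k$-set with $u$ outliers has diversity between $2Mu(k-1)$ and $2Mu(k-1)+k^2$. Therefore
$$\frac{\mathsf{div}_{\rm ms}(O)}{\mathsf{div}_{\rm ms}(S_k)}\ge\frac{2M(j-2)(k-1)}{2M(T-j+1)(k-1)+k^2},$$
which exceeds $\beta$ for large $M$.

**The Real Line.** Put cluster $i$ inside $[3^i,3^i+\varepsilon]$ for $i\in[j-1]$. Put the outliers at $3^iM$ for $i\in[j]$, where $M>\beta3^j$. A ball of radius less than $x/2$ around a point $x$ stays inside the cluster of $x$, or contains only $x$ if $x$ is an outlier. Thus $r_k(x)\ge x/2$. The leftmost point together with $j-2$ outliers is then 2-fair and has max-min diversity at least $M$. As before, $S_k$ contains two core points, so its diversity is at most $3^j<M/\beta$. □

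### A.3 Proof of Theorem 3

We may assume that $\beta$ is an integer. Set
$$k_0=\lceil3\theta\rceil,\qquad M=\beta(k_0+5),\qquad k_1=\beta(M+3)+3.$$
Let $P=A_1\cup A_2\cup L$, where each part has $k_1+1$ points, so that $k_1<n/3$. Choose $0<\varepsilon<\min\{1/n,1/\gamma\}$. Distances are $\varepsilon$ inside each $A_i$, 1 between $A_1$ and $A_2$, 1 inside $L$, and $M$ between $L$ and $A_1\cup A_2$. This is an ultrametric.

For $3\le k\le k_1$, we have $r_k\ge\varepsilon$ on $A_1\cup A_2$ and $r_k\ge1$ on $L$. So every $k$-set meeting all three parts is 1-fair. Taking exactly one point of $L$ shows that $\mathrm{OPT}_k\ge M$. Taking $k_1-2$ points of $L$ shows that $\mathrm{OPT}_{k_1}\ge k_1-2$.

Suppose a ranking is $\gamma$-fair with lag $\theta$ and satisfies $\mathrm{OPT}_k\le\beta\cdot\mathsf{div}_{\rm sm}(S_k)$ for all $k_0\le k\le k_1$. Since $r_3=\varepsilon$ on $A_1\cup A_2$, each of these prefixes meets both $A_1$ and $A_2$. Its points in $A_1\cup A_2$ then contribute at most $2+n\varepsilon\le3$. With $t_k=|S_k\cap L|$, we obtain
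$$\mathsf{div}_{\rm sm}(S_k)\le\begin{cases}M+3&\text{if }t_k=1,\\ t_k+3&\text{otherwise.}\end{cases}$$
Because $\beta(k_0+3)<M$, we must have $t_{k_0}=1$. Because $\beta(M+3)<k_1-2$, we must have $t_{k_1}\ne1$. The sequence $t_k$ grows in steps of 0 or 1, so $t_k=2$ for some $k\in(k_0,k_1]$. For that $k$, $\beta\cdot\mathsf{div}_{\rm sm}(S_k)\le5\beta<M$, a contradiction. □

Fairness is the cause of this failure. On the same instance, one point of $A_1$ followed by the points of $L$ is optimal for unconstrained sum-min (also called remote-pseudoforest [7]) at every size from 2 to $k_1$.

### A.4 Proof of Theorem 4

By step 1, if two kept balls intersect, the later one has less than half the radius of the earlier one. Let a kept demand $e$ have center $y$, and let $\rho_0,\rho_1,\dots$ be the radii along its chain of successors, starting with its own. Consecutive balls intersect, so
$$d(y,z(e))\le\rho_0+2(\rho_1+\rho_2+\cdots)\le3\rho_0.\tag{2}$$

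**Fairness.** Consider a demand $(x,k)$ of radius $r$. If it is kept, (2) gives $d(x,Z_k)\le3r$. Otherwise its ball intersects that of a kept demand $e$ of level at most $k$ and radius $\rho\le2r$. Then $d(x,z(e))\le r+\rho+3\rho\le9r$. So $Z_k$ is 9-fair at level $k$. In particular, $Z_n=P$.

**Size.** Call a kept demand *$k$-terminal* if its level is at most $k$ and its successor either does not exist or has level greater than $k$. Every chain starting at level at most $k$ passes through a $k$-terminal demand, and $z$ is constant along a chain. So $|Z_k|$ is at most the number of $k$-terminal demands.

Their balls are pairwise disjoint. Indeed, suppose $e$ precedes $e'$, both are $k$-terminal, and their balls intersect. Then the successor of $e$ exists and comes no later than $e'$, so its level is at most $k$, a contradiction. Each of these balls has at least $n/k$ points, so $|Z_k|\le k$.

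The sets $Z_k$ are nested. Hence the first $k$ points of the output contain $Z_k$ and are 9-fair at level $k$. There are $n^2$ demands, so the running time is polynomial. □

### A.5 Proofs of Lemmas 1–4

*Proof of Lemma 1.* A pair eligible in the definition of $U_k$ remains eligible at later levels, and its value does not increase. So $U_b\ge U_k$. For such a pair $u,v$, an $\alpha$-fair $k$-selection contains a point within $R_k(u)$ of $u$ and a point within $R_k(v)$ of $v$. These two points are distinct, and their distance is at most $d(u,v)+R_k(u)+R_k(v)$. Hence $\mathrm{OPT}_k\le U_k\le U_b$.

Suppose marker $b$ is placed at $f(x,j)$. The demand survived step 3 and $j\le b$, so $d(x,C)>18R_j(x)\ge18R_b(x)$. As step 2 has ended, $d(x,C)\ge U_b/2$. Since $\alpha\ge1$,
$$d(f(x,j),C)\ge d(x,C)-9r_j(x)>\tfrac12d(x,C)\ge\tfrac14U_b\ge\tfrac14\mathrm{OPT}_k.$$

Suppose instead that it is placed at a farthest point. The distance is positive because $b-1<n$. If $\mathrm{OPT}_k>0$, fix an optimal selection. Each of the $b-1<k$ markers is at distance less than $\mathrm{OPT}_k/2$ from at most one of its points. So some point is at distance at least $\mathrm{OPT}_k/2$ from $C$. □

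*Proof of Lemma 2.* Suppose a marker moves a distance $m$ onto $y$ in round $k$, and next moves a distance $m'=d(y,y')$ onto $y'$ in round $k'\ge k$. By step 2,
$$R_{k'}(y)\le R_k(y)<m/18,\qquad R_{k'}(y')<m'/18,\qquad 2m'<U_{k'}.$$
If $m'>R_{k'}(y)+R_{k'}(y')$, then (1) would give $U_{k'}<2m'$. So $m'\le R_{k'}(y)+R_{k'}(y')<(m+m')/18$, that is, $m'<m/17$. Summing the geometric series gives the second claim. □

*Proof of Lemma 3.* Suppose the two markers are at distance $\ell$ and one of them moves by $m$, leaving them at distance $\ell'$. The moving marker was nearest to its target, so $\ell'\ge m$. Also $\ell'\ge\ell-m$. Therefore
$$m\le\ell'\qquad\text{and}\qquad\ell'\ge\ell/2.\tag{3}$$

Consider only moves after the given moment. If neither marker moves, we are done. Otherwise let $p$ be the one that moves first, and let $q$ be the other. By (3), this first move leaves a distance $\ell_1\ge\delta/2$ and has length at most $\ell_1$. By Lemma 2, $p$ afterwards travels at most $\ell_1/16$. If $q$ never moves, the final distance is at least $15\ell_1/16$, which suffices.

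Otherwise, let $t_1$ and $t_2$ be the parts of this remaining travel of $p$ before and after the first move of $q$, so $t_1+t_2\le\ell_1/16$. By (3) and Lemma 2, that move of $q$ leaves a distance $\ell_2\ge(\ell_1-t_1)/2$, and $q$ afterwards travels at most $\ell_2/16$. The final distance is at least
$$\tfrac{15}{16}\ell_2-t_2\ge\tfrac{15}{32}\ell_1-(t_1+t_2)\ge\tfrac{13}{32}\ell_1\ge\tfrac{13}{64}\delta.\qquad\square$$

*Proof of Lemma 4.* Put $R=R_j(x)$. If the marker never moves again, we are done. Otherwise let its next move have length $m$ and target $y$, in round $k\ge j$. Then
$$R_k(x)\le R,\qquad R_k(y)<m/18,\qquad 2m<U_k,\qquad|d(x,y)-m|\le18R.$$
Apply (1) to $x$ and $y$. The first alternative gives $m-18R\le R+m/18$. The second gives $2m<(m+18R)+R+m/18$. In both cases, $17m/18\le19R$.

By Lemma 2, the marker's total remaining travel, including this move, is at most $17m/16\le\frac{18\cdot19}{16}R<22R$ (or zero if $R=0$). It therefore ends within $18R+22R=40R$ of $x$. □

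### A.6 Proof of Theorem 5

By Lemma 2, the move lengths of each marker strictly decrease. Each is a distance in $P$, so a marker moves at most $n^2$ times, and the algorithm runs in polynomial time. Every move has an unoccupied target, and by Lemma 1 so does every placement. The output is therefore an ordering of $P$.

**Diversity Approximation.** Let $a<b\le k$. When marker $b$ is placed, it is at distance at least $\mathrm{OPT}_k/4$ from marker $a$, by Lemma 1. Lemma 3 then gives
$$d(s_a,s_b)\ge\tfrac{13}{256}\mathrm{OPT}_k\ge\tfrac1{20}\mathrm{OPT}_k.$$

**Fairness Approximation.** Fix $j$. If $2j-1>n$, then $S_{2j-1}=P$ and there is nothing to prove. Otherwise, suppose some demand $(x,j)$ is still pending at the end of round $2j-1$. Then in each of the rounds $j,\dots,2j-1$, step 4 chooses a demand of level at most $j$ and places a marker at a point of $F_j$.

When a marker is placed at $f$ in one of these rounds, step 5 deletes every pending demand $(x',i)$ with $i\le j$ and $f(x',i)=f$, because $d(x',f)\le9r_i(x')\le18R_i(x')$. No demand of level at most $j$ is added afterwards. So these $j$ rounds use $j$ distinct points of $F_j$, which are all of its points. One of them is $f(x,j)$, so $(x,j)$ was deleted, a contradiction.

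Thus every demand $(x,j)$ is deleted in some round between $j$ and $2j-1$. At that moment, a marker numbered at most $2j-1$ is within $18R_j(x)$ of $x$. Lemma 4 gives $d(x,S_{2j-1})\le40\alpha r_j(x)$. □

### A.7 Proof of Theorem 6

Let $W(Y)=\mathsf{div}_{\rm ms}(Y)/2$ be the sum of distances over unordered pairs in $Y$, taken to be 0 if $|Y|\le1$. For disjoint $X,Y$, let $W(X,Y)=\sum_{x\in X,y\in Y}d(x,y)$. Summing triangle inequalities gives
$$|X|\,W(Y)\le(|Y|-1)\,W(X,Y).\tag{4}$$
The next lemma comes from the greedy analyses in [4, 5]. We include a proof to show that it holds for an arbitrary set $S$.

**Lemma 5.** *If $|O|=k$ and $1\le|S|=i<k$, then some $o\in O\setminus S$ satisfies $W(\{o\},S)\ge\frac{i}{k(k-1)}W(O)$.*

*Proof.* Let $I=O\cap S$, $J=S\setminus O$ and $N=O\setminus S$ have sizes $a,b,c$. Thus $a+b=i$, $a+c=k$ and $c\ge1$. Put $w=W(N)/(c-1)$, or $w=0$ if $c=1$. By (4),
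$$cW(I)\le(a-1)W(I,N),\qquad W(I,N)\ge aw,\qquad W(J,N)\ge bw.$$
The first inequality gives $cW(O)\le(k-1)W(I,N)+c(c-1)w$. Hence
$$\begin{aligned}k(k-1)W(S,N)-icW(O)&\ge(k-1)\big[(k-i)W(I,N)+kW(J,N)\big]-ic(c-1)w\\&\ge(k-1)\big[(k-i)a+kb\big]w-ic(c-1)w\\&=ic(k-c)w\ \ge\ 0,\end{aligned}$$
where we used $(k-i)a+kb=ic$. Averaging over the $c$ points of $N$ finishes the proof. □

**Fairness Approximation.** The positions $\lceil\theta j\rceil$ are distinct and at least 2. By induction on $j$, $F_j\subseteq S_{\lceil\theta j\rceil}$, so Theorem 4 applies.

**Diversity Approximation.** Put $\lambda=1-1/\theta$. Call a position *free* if it is not of the form $\lceil\theta j\rceil$. The number of free positions up to $i$ is $g_i=i-\lfloor i/\theta\rfloor=\lceil\lambda i\rceil$. Fix $O$ of size $k$, let $\mu=W(O)/\binom k2$, and define
$$u_i=\frac{2W(S_i)}{(i-1)\mu}\qquad(2\le i\le k).$$
Then $W(O)/W(S_k)=k/u_k$. We use three facts.

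- $u_2\ge1$. One of $s_1,s_2$ is a farthest point from the other, so $d(s_1,s_2)\ge\operatorname{diam}(P)/2\ge\mu/2$.
- $u_{i+1}\ge u_i$. This follows from (4) with $X=\{s_{i+1}\}$ and $Y=S_i$.
- If position $i+1\le k$ is free, then $u_{i+1}\ge(1-1/i)u_i+1$. Indeed, Lemma 5 gives $W(S_{i+1})\ge W(S_i)+i\mu/2$.

We claim that $u_i\ge h_i:=(g_i-\lambda)/(1+\lambda)$. For $i=2$, we have $g_2<2\lambda+1$, so $h_2<1\le u_2$. If position $i+1$ is not free, then $h_{i+1}=h_i$ and the claim persists. If it is free, then $\lceil\lambda(i+1)\rceil=g_i+1$. This gives $g_i<\lambda(i+1)$ and so $h_i/i<\lambda/(1+\lambda)$. Therefore
$$u_{i+1}\ge h_i-\frac{h_i}{i}+1\ge h_i+\frac1{1+\lambda}=h_{i+1},$$
which proves the claim.

Let $\beta_0=(1+\lambda)/\lambda=2+\frac1{\theta-1}$. Since $g_k\ge\lambda k$, we have $u_k\ge\max\{1,(k-1)/\beta_0\}$. Consequently,
$$\frac{\mathsf{div}_{\rm ms}(O)}{\mathsf{div}_{\rm ms}(S_k)}=\frac{k-1}{u_k}+\frac1{u_k}\le\beta_0+1=3+\frac1{\theta-1}.\qquad\square$$
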